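# An Efficient Approximation Scheme for Dynamic Cross-Selling with Emergency Replenishment and Few Customer Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the dynamic cross-selling problem of Netessine, Savin and Xiao, in which a retailer selects and prices an add-on product for each arriving customer. When stock-outs are covered by emergency replenishment and the add-ons are fixed in advance, the problem separates by product. When add-ons are selected dynamically, its state space is exponential in the number of products.

For the emergency replenishment model with $K$ customer segments and finite price lists, we construct a policy that earns at least a $1-\varepsilon$ fraction of the optimal expected total profit. The running time is $2^{\mathrm{poly}(K/\varepsilon)}$ times a polynomial in the input length and the number of decision epochs. The number of products, the inventories and the stationary arrival rates are arbitrary.

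We also prove that, even with one segment, approximating the optimal profit to inverse-polynomial relative error is PSPACE-hard, under either emergency replenishment or lost sales. Together with a recent hardness result for online matching, this shows that under the Exponential Time Hypothesis the exponent must grow polynomially in both $K$ and $1/\varepsilon$.

## 1 Introduction

An online retailer that receives an order for one product can propose a second product at a price of its choosing. Proposals compete for the customer's attention, and each accepted proposal uses a unit that a later customer might have bought at full price. The best proposal therefore depends on the inventory of the whole catalog.

Netessine, Savin and Xiao [14] formulated this decision as a dynamic program (DP). They studied an Emergency Replenishment (ER) model, in which missing units are procured at a cost, and a Lost Sales (LS) model. They showed that the ER program splits into one-dimensional programs if the complement offered with each product never changes. For dynamically selected complements they proposed heuristics and tested them on three and four products. They closed by calling for efficient algorithms for the multi-dimensional problem.

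The usual tools do not provide near-optimal policies here. Deterministic relaxations are accurate for large inventories, but they are off by a constant factor for a product with one unit and about one expected buyer. In addition, the inventory of a product keeps changing while it is not being offered, because customers also request it directly.

We show that the difficulty of the ER model is governed by the diversity of customers, and that the size of the catalog matters only polynomially. Suppose that customers fall into $K$ segments according to their willingness to pay for add-ons, and that prices are taken from finite lists. Our results are as follows.

First, a policy within a factor $1-\varepsilon$ of the optimal expected total profit can be computed in time $2^{\mathrm{poly}(K/\varepsilon)}$ times a fixed polynomial in the input length and the horizon (Proposition 1). The same holds for online stochastic matching with $K$ i.i.d. types.

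Second, the decomposition found in [14] survives dynamic packaging in an approximate form. Only $\mathrm{poly}(K/\varepsilon)$ units of inventory have to be controlled jointly. Every other unit can follow the demand for its own product and a short common message. The reason is that each of these units faces a stopping problem. We prove that the statistical complexity of the resulting bid prices grows only linearly with the number of stages (Proposition 3).

Third, the exponential dependence on the accuracy cannot be avoided under standard complexity assumptions. With a single segment, both the ER and the LS models are PSPACE-hard to approximate to inverse-polynomial relative error (Proposition 7). We do not give an approximation scheme for the LS model.

We review related work next. Section 2 states the model, Section 3 develops the scheme, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the Appendix.

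### 1.1 Related literature

Later work on add-on sales includes Aydin and Ziya [4], who price a single promotional product. Simchi-Levi, Sun and Zhang [20] give an approximation scheme for an add-on discount problem whose periods are identical. Golrezaei, Nazerzadeh and Rusmevichientong [11] prove constant-factor guarantees for personalized assortments with limited inventory. Chen, Ma, Simchi-Levi and Xin [7] obtain a $1/4$-competitive algorithm for checkout recommendations under adversarial arrivals. Deterministic approximations in the tradition of Gallego and van Ryzin [10] are near-optimal when demands and inventories are large.

The ER model contains online stochastic matching. Papadimitriou, Pollner, Saberi and Wajc [15] prove that the optimal online matching policy is PSPACE-hard to approximate when arrivals are non-stationary. Teng and Yang [21] prove APX-hardness for i.i.d. arrivals with an unbounded number of types. Positive results for general instances are constant factors. Examples are $0.678$ against the online optimum (Braverman et al. [5]) and the tight ratio $1-e/e^e$ against the offline optimum for unweighted i.i.d. instances (Dütting, Feldman and Molina [8]).

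The closest work consists of approximation schemes for stochastic DPs with large state spaces. Fu, Li and Xu [9] and Segev and Singla [18] treat items that are tried at most once and do not change while they wait. Anari, Niazadeh, Saberi and Shameli [3] handle small capacities exactly and large ones in expectation, and our division of the inventory is in the same spirit. AmaniHamedani, Aouad and Saberi [2] treat a constant number of matching queues. Segev [17] allows arbitrarily many items that depart at random and obtains a quasi-polynomial scheme. We know of no earlier approximation scheme for dynamic cross-selling with arbitrarily many products and arbitrary inventories.

Several of our tools are borrowed. Unit-by-unit accounting is familiar in inventory theory (Muharremoglu and Tsitsiklis [13]). Lagrangian relaxations of weakly coupled DPs are studied by Adelman and Mersereau [1] and, with history-dependent multipliers, by Brown and Zhang [6]. We also use the contraction and Sudakov inequalities [12, 19], Maurey's sampling argument [16], and the boosting argument of Trevisan, Tulsiani and Vadhan [22].

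## 2 Modeling cross-selling with customer segments

We follow [14]. There are $m$ products and $N$ decision epochs. In each epoch, independently of the past, a class $i$ customer arrives with probability $\lambda_i$, where $\sum_i\lambda_i\le 1$. She requests one unit of product $i$ at the fixed price $p_i$. The firm may offer her one complement $j\ne i$ at the package price $p_i+r$, and we call $r$ the *add-on price*. She accepts with probability $\bar F_{ij}(p_i+r)$, independently of everything else.

Product $j$ starts with $I_j$ units. In the ER model each missing unit is procured at a cost $b_j\in[0,p_j]$. In the LS model a customer whose first choice is out of stock leaves without an offer, and only in-stock complements can be offered. We write $V^*$ for the optimal expected total profit. In the ER model, if product $j$ has $D_j$ first-choice requests and $X_j$ add-on sales, the total profit is

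$$\sum_j p_jD_j+(\text{add-on revenue})-\sum_j b_j(D_j+X_j-I_j)^+. \tag{1}$$

**Definition 1**

*An instance has $K$ segments if the classes can be partitioned into $K$ sets such that $\bar F_{ij}(p_i+r)=a_{kj}(r)$ for every class $i$ in segment $k$ and every $j\neq i$.*

The curves $a_{kj}$ may differ arbitrarily across products. Classes in one segment may have different arrival rates, prices and inventories. The numerical study in [14] uses the curves $e^{-\beta_i r}$ and $(1-r/p_j)^{\beta_i}$, with $\beta_i$ drawn from at most four values. Such instances have at most four segments, however many products they contain.

For each pair $(k,j)$, the input gives a finite list of admissible add-on prices and their acceptance probabilities. This entails no loss when reservation prices have finite support. For a bounded continuum of prices, rounding down to a grid loses at most $N$ times the mesh. All data are rational. We let $S$ denote the input length plus $N$. The one-dimensional programs of [14] also take time polynomial in $N$.

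## 3 The Emergency Replenishment model

Our main result is the following.

**Proposition 1**

*Consider the ER model with $K$ segments and finite price lists, and let $\varepsilon\in(0,1)$.*

*a) A deterministic algorithm with running time $2^{\mathrm{poly}(K/\varepsilon)}\,\mathrm{poly}(S)$ computes a number $\hat V\ge(1-\varepsilon)V^*$ and a randomized policy whose expected profit is at least $\hat V$. The policy can be executed within the same time bound.*

*b) The policy controls at most $\mathrm{poly}(K/\varepsilon)$ units jointly. Any other unit is offered only after it has been released into a queue at one of $O(1/\varepsilon)$ review dates. Its release and its price depend only on the first-choice demand for its own product, on private randomization, and on $\mathrm{poly}(K/\varepsilon)$ bits common to all units.*

All the polynomials have absolute degrees. The proposition also applies to a more familiar problem.

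**Corollary 1**

*For online bipartite matching with $N$ i.i.d. arrivals of $K$ known types, arbitrary edge weights and arbitrary edge success probabilities, a policy within a factor $1-\varepsilon$ of the optimal online policy can be computed in time $2^{\mathrm{poly}(K/\varepsilon)}\,\mathrm{poly}(S)$.*

To see this, represent each type by a product with $p=b=0$ and inventory $N$. Represent each offline node by a product with $\lambda=0$, one unit, and $p=b$ equal to the largest weight. Edge weights become add-on prices. Emergency units are then never profitable, and our policy never offers them.

The rest of this section constructs the policy. It suffices to obtain the factor $1-O(\varepsilon)$ when $1/\varepsilon\ge100$ is an integer. Throughout, $O(\cdot)$ hides absolute constants. We set

$$B=\frac1{\varepsilon^{2}},\quad M=\frac{2K}{\varepsilon^{2}},\quad C=8KM,\quad L=\frac{32}{\varepsilon},\quad R=\frac{CKL}{\varepsilon},\quad G=K(R+1),\quad \eta=\frac{\varepsilon}{CGL^5}.$$

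A last parameter $\delta\le\varepsilon\eta/G$ will be an inverse polynomial in $K/\varepsilon$.

### 3.1 From products to units

Let $h=\lfloor\varepsilon N\rfloor$ and $H=N-2h$. We plan for the first $H$ epochs and keep the last $2h$ for completing delayed sales. From now on $D_j$ counts the first-choice requests in the first $H$ epochs. Let $V^0$ be the expected profit over these epochs without cross-selling.

A *unit* is a pair $u=(j,t)$ with $I_j-N<t\le I_j$. Selling it as an add-on costs $b_j\mathbf 1\{D_j\ge t\}$. Units with $t\le0$ represent emergency supply. We use the simplified cost

$$\kappa_u=\begin{cases}b_j\mathbf 1\{D_j\ge t\},& t\le B,\\ b_j\Pr(D_j\ge t),& t>B.\end{cases}$$

In the *unit problem*, which has $H$ epochs, each unit can be sold once. Selling $u$ at add-on price $r$ earns the *reward* $r-\kappa_u$. Let $U^*$ be the optimal expected reward, and put $\bar V=V^0+U^*$.

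An *offer* specifies a unit, a segment and a price. Its *margin* is $r$ if $t\ge1$ and $r-b_j$ otherwise, so the margin is an upper bound on the reward. Its *yield* is its margin times its acceptance probability. To *skip* an offer is to draw the customer's answer privately and continue as if the offer had been made. Offers with nonpositive yield can be skipped without loss, and we discard them.

**Lemma 1**

*a) $\bar V\ge(1-14\varepsilon)V^*$.*

*b) A policy that sells distinct units over the $N$ epochs with expected reward $U$ has expected profit at least $(1-12\varepsilon)V^0+U$.*

*c) Under any policy for the unit problem, and after any history, the expected total margin of future sales is at most $\bar V$.*

Call $(j,t)$ *informative* if $1\le t\le B$. Its *signal* is the number of requests for $j$ so far, capped at $B$. Other units have the constant signal $0$. Each signal is a Markov chain. The conditional mean of $\kappa_u$ after epoch $n$ is a function $\kappa_u(n,s)$ of the current signal $s$.

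### 3.2 Short lists of packaging complements

We guess a scale $A>0$ and measure money in units of $A$. The guess is *safe* if $\bar V\le1$. The *weight* of a unit in a list of offers is the largest margin of its offers on that list, capped at $1$. The weight of a list is the sum of the weights of its units.

For each segment, sort the offers by decreasing yield. The *main list* is the shortest prefix of weight at least $3M$, or the whole sequence if there is no such prefix. Its weight is below $4M$, so at most one product $i$ carries more than $2M$ of it. If there is such a product and class $i$ belongs to the segment, class $i$ uses a list of its own, built in the same way after deleting product $i$. All other classes of the segment use the main list.

An offer is *listed* if it appears on one of these at most $2K$ lists. Let $w_u$ be the largest weight of $u$ on any list. Then

$$\sum_u w_u\le C. \tag{2}$$

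**Proposition 2**

*If the guess is safe, allowing only listed offers lowers $U^*$ by at most $8\varepsilon$.*

Ranking by yield is essentially the myopic rule of [14]. That rule can be a poor policy, but it is good enough to screen the candidates. We now discard the units with $w_u=0$.

### 3.3 The core and the pool

A unit belongs to the *core* if $w_u>\delta$ and to the *pool* otherwise. By (2), the core has at most $C/\delta$ units, and $\sum_{u\in\text{pool}}w_u^2\le C\delta$.

Classes in one segment are not quite interchangeable, since no customer can be offered her own first choice. We therefore refine the segments into at most $G$ *groups*. In each segment, each of the $R$ most frequent classes is a group by itself, and any remaining classes form the *tail group*.

For $g=\{i\}$ put $N_g=N\lambda_i$. For a tail group, let $N_g$ be $N$ times the arrival rate of its segment, excluding the segment's most frequent class. The arrival rate of any group $g$ is at most $N_g/N$, and

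$$N\lambda_j\le N_g/R\quad\text{for every class $j$ in a tail group $g$.} \tag{3}$$

An *option* $o$ for a pool unit $u=(j,t)$ is a listed offer on $u$ together with a group $g(o)\ne\{j\}$ of the offer's segment, whose acceptance probability $a_o$ satisfies

$$1/a_o\le (G/\varepsilon)\,w_uN_{g(o)}. \tag{4}$$

We write $r_o$ for its price and call $1/a_o$ its *size*. The size is the expected number of customers needed to make the sale, and it is at most $\eta N_{g(o)}$. A group is *active* if it has an option. In that case $N\ge N_g\ge1/\eta$.

Divide the $H$ epochs into $L$ stages, with stage $l$ ending at the review date $n_l=\lfloor lH/L\rfloor$. The *core state* $\sigma$ records the unsold core units, their signals, and a counter $z_g\in\{0,\dots,3/(\eta L)\}$ for each active group. When a customer of group $g$ arrives, the firm may do nothing, make a listed offer on an eligible core unit, or, if $g$ is active, *pass* her to the pool. A pass raises $z_g$ by one with probability $1/(\eta N_g)$, up to the cap. At the review, the pool receives the budget

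$$\beta_g(z)=(\eta z_g+L^{-2})N_g .$$

Counting at random keeps the number of core states independent of $N$. For a function $\psi$ of the core state, let $\mathcal T_l[\psi](\sigma)$ be the optimal expected core reward in stage $l$ plus the terminal value $\psi$, starting from $\sigma$ with the counters reset to zero.

We treat the pool as a fluid. A *point* $\xi=(u,s)$ is a pool unit together with a signal value, and a *profile* $\mu$ is a nonnegative vector indexed by points. Let $P_l$ be the transition matrix of the signals over stage $l$, acting on each unit separately, and let $P_{L+1}$ be the identity. Let $\pi_l(u,s)$ be the probability that $u$ has signal $s$ at date $n_l$.

At review $l$, a mass $x(\xi,o)\ge0$ is sold through option $o$. Its value per unit of mass is
$$v_l(\xi,o)=(r_o-\kappa_u(n_l,s))^+\in[0,w_u].$$
Write $\bar x(\xi)=\sum_o x(\xi,o)$. The decision $x$ is *feasible* if $\bar x\le\mu$ and $\sum_{\xi,\,o:g(o)=g}x(\xi,o)/a_o\le\beta_g(z)$ for every active group $g$.

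**Definition 2**

*The fluid program is given by $Q_{L+1}=0$ and*

$$W_l(\sigma,\mu)=\max_{x\text{ feasible}}\Big\{v_l\cdot x+Q_{l+1}\big(\sigma,(\mu-\bar x)P_{l+1}\big)\Big\},\qquad Q_l(\sigma,\mu)=\mathcal T_l[W_l(\cdot,\mu)](\sigma). \tag{5}$$

*Its value is $Q^*=Q_1(\sigma_0,\pi_1)$, where $\sigma_0$ is the initial core state.*

### 3.4 Approximate decomposition under dynamic packaging

The fluid program replaces the random state of the pool by its mean. Jensen's inequality does not justify this step, because the choices made for the core can make $W_l$ non-concave in $\mu$. Nor does a coordinate-wise law of large numbers, because all pool units may be different. Instead, we identify the directions in which $W_l$ can be sensitive to the pool.

**Definition 3**

*For a nonnegative vector $\alpha$ indexed by groups, let $\varphi_l^\alpha(\xi)=\max_o\,(v_l(\xi,o)-\alpha_{g(o)}/a_o)^+$, where an empty maximum is zero. Put $\mathcal F_{L+1}=\{0\}$ and*

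$$\mathcal F_l=\operatorname{conv}\big\{\max(\varphi_l^\alpha,\,P_{l+1}f):\ \alpha\ge0,\ f\in\mathcal F_{l+1}\big\}. \tag{6}$$

A function $f\in\mathcal F_l$ is a vector of bid prices. It gives the value of each unit when the unit must pay a random charge $\alpha_g$ for each customer it is shown to, and chooses when to sell. We have $0\in\mathcal F_l$ and $0\le f(u,s)\le w_u$. Write $\bar f(u,s)=f(u,s)/w_u$.

**Proposition 3**

*a) For all core states and profiles, $W_l(\sigma,\mu)-W_l(\sigma,\mu')\le\sup_{f\in\mathcal F_l}f\cdot(\mu-\mu')$. The same holds for $Q_l$. In particular, both are non-decreasing in $\mu$.*

*b) For any points $\xi_1,\dots,\xi_n$, any $\tau\in\mathbb R_+^n$, and independent uniform signs $\zeta_i$,*

$$\mathbb E\sup_{f\in\mathcal F_l}\sum_i\zeta_i\tau_i\bar f(\xi_i)\le 2GL\,\|\tau\|_2 .$$

The bound in part b) is linear in $L$ because each maximum in (6) contains only one continuation value: a unit that is sold has no future. The bound also does not depend on the size of the core. We can therefore reduce the noise in the pool by lowering $\delta$, even though this enlarges the core.

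**Proposition 4**

*If the guess is safe, then $Q^*\ge U^*-O(\varepsilon)-O(BGL^2\sqrt{C\delta})$.*

### 3.5 Computing and implementing the policy

The fluid program still has a high-dimensional state. Proposition 3 implies that a small library of profiles is enough to solve it.

**Proposition 5**

*In time $2^{\mathrm{poly}(K/(\varepsilon\delta))}\,\mathrm{poly}(S)$ one can compute a number $\hat Q=Q^*\pm O(\varepsilon)$ and a deterministic strategy for the fluid program with value at least $Q^*-O(\varepsilon)$. The strategy can produce at most $\Pi$ different sequences $(x_1,\dots,x_L)$, where the bound $\Pi=2^{\mathrm{poly}(K/\varepsilon)}$ does not depend on $\delta$.*

The actual policy runs this strategy on the real core, and maintains the fluid profile $\mu_l$ by calculation. It keeps one first-in, first-out queue for each active group.

1. At review $l$, each pool unit $u$ that has not yet been released observes its signal $s$. It is released with option $o$ with probability $x_l((u,s),o)/\mu_l(u,s)$, where $0/0=0$. If $v_l((u,s),o)>0$, it joins the queue of $g(o)$.
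2. A passed customer is offered the first unit in her group's queue, at the price of its option. No offer is made if the queue is empty or the unit belongs to her own product. A unit leaves the queue when it is sold.
3. In epochs $H+1,\dots,H+h$, all customers of single-class groups are served from their queues in this way. In the last $h$ epochs, all customers of a segment are served from the queue of its tail group.

Delaying a sale does not change its cost, since (1) depends only on total sales.

**Proposition 6**

*For any guess, safe or not, this policy has expected reward at least $Q^*-O(\varepsilon)-\mathrm{poly}(K/\varepsilon)\sqrt\delta$.*

Proposition 1 follows by choosing $\delta$ and trying $O(\log N)$ guesses.

## 4 Limits of approximation in both models

One might hope that the problem becomes easy when all customers have the same preferences. The next result rules this out. The Exponential Time Hypothesis (ETH) asserts that 3-SAT cannot be solved in time subexponential in the number of variables.

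**Proposition 7**

*The following statements hold for both the ER and the LS models.*

*a) It is PSPACE-hard to approximate $V^*$ within relative error $1/\mathrm{poly}(S)$, even if $K=1$ and no package price exceeds the sum of the two list prices. Hence there is no fully polynomial approximation scheme unless $\mathrm P=\mathrm{PSPACE}$.*

*b) Under ETH, $V^*$ cannot be approximated within relative error $\varepsilon$ in time $2^{(1/\varepsilon)^{o(1)}}\mathrm{poly}(S)$ for $K=1$. For some fixed $\varepsilon_0>0$, it also cannot be approximated within relative error $\varepsilon_0$ in time $2^{K^{o(1)}}\mathrm{poly}(S)$.*

The last assertion is a direct consequence of Teng and Yang [21]. Part a) uses a feature specific to cross-selling: the opportunity cost of a slow-moving unit falls as the end of the season approaches. Combined with a suitable price list, this can make each complement attractive at any prescribed set of dates. A stationary model with one segment can therefore imitate a non-stationary matching problem. This supports the suggestion in [14], based on three-product examples, that the optimal packaging has a complicated structure.

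## 5 Summary

For the ER model with finite price lists, we have determined the cost of near-optimal dynamic cross-selling up to the degree of a polynomial in the exponent, assuming ETH for the lower bound. The cost is exponential in a polynomial of the number of segments and the inverse accuracy, and polynomial in the number of products and the horizon. The exact separability of [14] is replaced by joint control of a bounded number of units and local control of the rest.

The scheme is a complexity result. Its exponent has high degree, and we do not propose it as a practical algorithm. Its guarantee refers to total profit, as do the performance gaps reported in [14], and not to the increment due to cross-selling.

An approximation scheme for the LS model remains open. There, a stock-out also removes future opportunities to make offers, so sales cannot be postponed freely.

## Appendix

### Proof of Lemma 1

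We first bound the effect of simplifying the costs. Fix a product and drop its index. Let $d=\mathbb ED$ and $q_t=\Pr(D\ge t)$. Since $D$ is binomial, its variance is at most $d$. We claim that

$$\sum_{B<t\le I}q_t(1-q_t)\le6\varepsilon\sum_{1\le t\le I}q_t. \tag{7}$$

We may assume that $I>B$. There are three cases.

- If $d<B/2$, the left side is at most $\mathbb E(D-B)^+\le d/(B-d)\le2d/B$. The sum on the right is at least $d-2d/B\ge d/2$.
- If $d\ge B/2$ and $I\le d/2$, Chebyshev's inequality gives $1-q_t\le4/d\le8/B$ for all $t\le d/2$.
- If $d\ge B/2$ and $I>d/2$, the same bound shows that the sum on the right is at least $d/4$. The left side is at most $\mathbb E(D-D')^+\le\sqrt d$, where $D'$ is an independent copy of $D$. The ratio is at most $4/\sqrt d\le6\varepsilon$.

This proves (7). Since $b_j\le p_j$, we have $\sum_jb_j\mathbb E\min(D_j,I_j)\le V^0$. Therefore

$$\sum_{u=(j,t):\,t\ge1}\mathbb E\kappa_u\le V^0,\qquad \sum_{u=(j,t)}\mathbb E\big|\kappa_u-b_j\mathbf 1\{D_j\ge t\}\big|\le12\varepsilon V^0. \tag{8}$$

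We also have the identity

$$(D_j+X_j-I_j)^+-(D_j-I_j)^+=\sum_{I_j-X_j<t\le I_j}\mathbf 1\{D_j\ge t\}. \tag{9}$$

Any other set of $X_j$ distinct units of product $j$ gives a sum at least as large. A first-choice request after epoch $H$ adds at least $p_j-b_j\ge0$ to (1). Together with (8), these facts prove part b).

For part a), let $V^H$ be the optimal profit with $H$ epochs, so that $V^0\le V^H\le V^*$. Selling units in decreasing order of $t$ and using (8) and (9) gives $\bar V\ge V^H-12\varepsilon V^0$.

Now choose a uniformly random set of $H$ of the $N$ epochs. Run an optimal $N$-epoch policy with real arrivals in the chosen epochs and simulated arrivals in the others. Real inventories are never below the simulated ones, so each real epoch earns at least the profit booked for it in the simulation. The simulated trajectory is independent of the chosen set. Hence $V^H\ge(H/N)V^*\ge(1-2\varepsilon)V^*$, which proves part a).

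For part c), the continuation of the policy can be used as a policy from epoch 1, because arrivals are stationary. By the first inequality in (8), its expected reward is at least its expected margin minus $V^0$. That reward is at most $U^*$. ∎

### Proof of Proposition 2

Suppose that an unlisted offer can be made to class $i$. Then the list used by class $i$ has weight at least $M$ outside product $i$, and every offer on that list has at least the yield of the unlisted offer.

Independently for each unit, reserve it for at most one list, choosing each list with probability $\varepsilon/(2K)$. Follow an optimal policy for the unit problem, but skip its offers on reserved units and its unlisted offers.

When an unlisted offer of yield $y$ to class $i$ is skipped, look for a substitute. A substitute is an unsold unit on the list of class $i$ that is reserved for that list and does not belong to product $i$. If there is one, make its highest-margin offer on the list, with a probability chosen so that the expected margin is exactly $y$.

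The simulated trajectory has the law of the optimal policy and is independent of the reservations. By Lemma 1c), its expected future margin is always at most $1$. There are four sources of loss.

1. Skipping listed offers on reserved units loses at most $\varepsilon$.
2. The rewards of substitutes fall short of their margins. By (8), the expected total shortfall is at most $\varepsilon V^0\le\varepsilon$.
3. The weight initially reserved for class $i$ on its list, outside product $i$, may be below $1/(2\varepsilon)$. This weight has mean at least $1/\varepsilon$ and variance at most its mean. For each $i$, the event therefore has probability at most $4\varepsilon$, independently of the simulated trajectory. The total loss is at most $4\varepsilon$.
4. Otherwise, class $i$ can lack a substitute only after substitutes have collected a total margin of at least $1/(2\varepsilon)$. Their expected total margin is at most $1$, so this stopping time occurs with probability at most $2\varepsilon$. The expected margin of the simulated policy after that time is at most $1$.

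The four losses add up to at most $8\varepsilon$. ∎

### Proof of Proposition 3

a) Take an optimal deterministic strategy for $(\sigma,\mu)$. Its profile at any time is a function of the history of the core. Its core actions therefore define a history-dependent core policy, which can also be used with $\mu'$.

Fix this core policy. The histories that have positive probability at the review dates form a finite tree. The best pool decisions on this tree solve a feasible and bounded linear program, whose value we denote by $J(\mu)$. The expected core reward is the same for both profiles, so
$$W_l(\sigma,\mu)-W_l(\sigma,\mu')\le J(\mu)-J(\mu').$$

Dualize the budget constraints at each node, with multipliers equal to the probability of the node times a vector $\alpha\ge0$. The relaxed problem is linear in the initial profile. At a node of stage $l'$, the value of a unit of mass is
$$f=\max\big(\varphi_{l'}^{\alpha},\,P_{l'+1}f^+\big),$$
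where $f^+$ is the conditional average of the values at the children, and $f^+=0$ at the last stage. By backward induction, $f\in\mathcal F_{l'}$.

Linear programming duality now gives $J(\mu)=\min\{c+f\cdot\mu\}$. The minimum is attained, and it ranges over a set of pairs $(c,f)\in\mathbb R\times\mathcal F_l$ that does not depend on $\mu$. The minimizing pair for $\mu'$ gives $J(\mu)-J(\mu')\le f\cdot(\mu-\mu')$.

The proof for $Q_l$ is the same, with one more average at the root. Monotonicity follows from $f\ge0$.

b) For a bounded set $E\subset\mathbb R^n$, let $\mathcal R(E)=\mathbb E\sup_{y\in E}\sum_i\zeta_iy_i$. Taking the convex hull does not change $\mathcal R$. The contraction lemma [19, Lemma 26.9] states that applying a 1-Lipschitz function to each coordinate does not increase $\mathcal R$. Since $\max(y,y')=(y+y'+|y-y'|)/2$, it follows that

$$\mathcal R\{\max(y,y'):y\in E,\ y'\in E'\}\le\mathcal R(E)+\mathcal R(E'). \tag{10}$$

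Let $\bar\varphi^{g,\theta}$ be the function $\varphi_l^\alpha/w_u$ computed from the options of group $g$ alone, with $\alpha_g=\theta$. It takes values in $[0,1]$ and is non-increasing in $\theta$. With independent uniform variables $\omega_i$ on $[0,1]$, write
$$\bar\varphi^{g,\theta}(\xi_i)=\mathbb E\,\mathbf 1\{\omega_i<\bar\varphi^{g,\theta}(\xi_i)\}.$$
For fixed $\omega$, the sets of indices at which the indicator equals one are nested as $\theta$ varies. The corresponding sums of $\zeta_i\tau_i$ are thus partial sums in a single ordering. Jensen's inequality and Doob's $L^2$ inequality give
$$\mathbb E\sup_\theta\sum_i\zeta_i\tau_i\bar\varphi^{g,\theta}(\xi_i)\le2\|\tau\|_2 .$$

Next, $(P_{l+1}\bar f)(\xi_i)=\mathbb E\bar f(\xi_i')$, where $\xi_i'$ is a random successor of $\xi_i$. By Jensen's inequality, a bound that holds for $\mathcal F_{l+1}$ at all choices of points also holds for $P_{l+1}\mathcal F_{l+1}$.

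Apply (10) to the at most $G$ one-parameter families and to $P_{l+1}\mathcal F_{l+1}$. Induction gives the bound $2G(L+1-l)\|\tau\|_2$. ∎

### Proof of Proposition 4

The demands for different products are dependent, because each epoch has at most one customer. The next lemma removes this dependence.

**Lemma A1**

*There are an absolute constant $c_0\ge1$ and a partition of the pool into at most $8B$ batches with the following property. Fix $d$ stages and a batch. For each unit $u$ in the batch, let $Y_u$ be a random vector with finitely many values. Suppose that $Y_u$ depends only on independent private randomization and, if $u$ is informative, on the numbers of requests for its product in these stages. Then, for every convex $\Phi\ge0$,*

$$\mathbb E\,\Phi\Big(\sum_u(Y_u-\mathbb EY_u)\Big)\le c_0^{2d}\max_{y,y'}\ \mathbb E\,\Phi\Big(\sum_u\zeta_u(y_u-y_u')\Big),$$

*where $y_u$ and $y_u'$ range over the values of the function defining $Y_u$.*

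**Proof of Lemma A1**

Put each product with $\lambda_j>1/4$ in a set by itself. Pack the others greedily into sets of total rate at most $1/2$, all but one of which have rate above $1/4$. This gives at most seven sets. For each set and each $t\le B$, the informative units $(j,t)$ with $j$ in the set form a batch. All remaining units form one more batch.

Consider a set of total rate $\Lambda\le1/2$ and a stage with $n\ge1$ epochs. The probability of a given vector of counts with sum $k$ equals its probability under independent Poisson variables with means $n\lambda_j$, multiplied by
$$\frac{\Pr\{\mathrm{Poisson}(n(1-\Lambda))=n-k\}}{\Pr\{\mathrm{Poisson}(n)=n\}}.$$
By Stirling's formula, the numerator is $O(n^{-1/2})$ and the denominator is at least $1/(e\sqrt n)$. The ratio is therefore at most an absolute constant $c_0$. For every batch, the law of the relevant counts is thus at most $c_0^d$ times a law under which products are independent. For single-product sets and for the last batch, this is immediate.

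By Jensen's inequality, the left side in the lemma is at most $\mathbb E\Phi(\sum_u(Y_u-Y_u'))$, where $Y'$ is an independent copy of $Y$. Changing the law of both copies costs a factor $c_0^{2d}$. The differences $Y_u-Y'_u$ are then independent and symmetric, so we may multiply them by independent signs. Conditioning on $Y$ and $Y'$ completes the proof. ∎

Take an optimal policy that uses only listed offers. Skip its pool offers that are not options for the arriving customer's group. By (4), such an offer to group $g$ has yield below $\varepsilon/(GN_g)$, so the total loss is at most $\varepsilon$. By Proposition 2, the resulting policy earns at least $U^*-9\varepsilon$.

Regard each of its pool offers as a pass, and toss the counter coins accordingly. We use the following notation.

- $\sigma_l$ is the core state at review $l$.
- $\tilde\mu_l$ is the 0-1 profile of the pool units that are unsold at the start of stage $l$, placed at their signals at date $n_l$.
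- $x_l$ indicates the pool sales of stage $l$, at the same points and with the options used.
- $\mu_l$ is the mean of $\tilde\mu_l$ given the history at the start of stage $l$.

Then $\mu_1=\pi_1$ and $\mu_{l+1}=(\tilde\mu_l-\bar x_l)P_{l+1}$. Conditioning on the history at date $n_l$ shows that the expected pool reward in stage $l$ is at most $\mathbb E[v_l\cdot x_l]$.

We first show that the $x_l$ are usually feasible. For an active group $g$ and a stage $l$, let $T_{gl}$ be the number of passes. Let $Z_{gl}$ be $\eta N_g$ times the number of successful counter coins, ignoring the cap, and let $Y_{gl}$ be the total size of the pool sales.

Both $Z_{gl}-T_{gl}$ and $Y_{gl}-T_{gl}$ are sums of martingale differences, with variance at most $\eta N_g$ per pass. Each has second moment at most $\eta N_g^2$. The number of group $g$ arrivals in the stage has mean at most $2N_g/L$ and variance at most $N_g\le\eta N_g^2$.

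By Chebyshev's inequality, all these deviations are at most $N_g/(2L^2)$, for all $g$ and $l$, except with probability $12GL^5\eta=12\varepsilon/C$. In that case $Z_{gl}\le3N_g/L$, so the cap does not bind. Moreover $Y_{gl}\le Z_{gl}+N_g/L^2=\beta_g(z)$, so every $x_l$ is feasible.

Next, condition on the history at the start of stage $l$. The function $\Phi(y)=\sup_{f\in\mathcal F_l}f\cdot y$ is nonnegative, convex and subadditive. Apply Lemma A1 with $d=1$ to each batch, and then Proposition 3b) with $\tau_u=w_u$. This gives
$$\mathbb E\,\Phi(\tilde\mu_l-\mu_l)\le e_0:=32c_0^2BGL\sqrt{C\delta}.$$

The core actions of the policy in stage $l$ form a non-anticipating control for the problem defining $\mathcal T_l$. By Proposition 3a),
$$\mathbb E\,Q_l(\sigma_{l-1},\mu_l)\ge\mathbb E\big[\text{core reward in stage }l+W_l(\sigma_l,\tilde\mu_l)\big]-e_0 .$$
Use $x_l$ in (5) when it is feasible. Otherwise use $x=0$ and monotonicity. We obtain
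$$W_l(\sigma_l,\tilde\mu_l)\ge (v_l\cdot x_l)\,\mathbf 1\{x_l\text{ feasible}\}+Q_{l+1}(\sigma_l,\mu_{l+1}).$$

Finally, sum over $l$. Since $\sum_l v_l\cdot x_l\le C$ on every path, infeasibility costs at most $12\varepsilon$. Hence $Q^*\ge U^*-21\varepsilon-Le_0$. ∎

### Proof of Proposition 5

Put $\gamma=\varepsilon/(CL^3)$ and $\pi_{L+1}=\pi_L$. For functions on points, define
$$\langle y,y'\rangle_l=\frac1C\sum_{\xi=(u,s)}w_u\pi_l(\xi)\,y(\xi)\,y'(\xi).$$
The underlying measure has mass at most $1$. We measure the distance between $f,f'\in\mathcal F_l$ by $\|\bar f-\bar f'\|_l$. Every profile reachable in the fluid program satisfies $\mu\le\pi_l$. It can therefore be written as $\mu=\rho\pi_l$ with $0\le\rho\le1$, and then $f\cdot\mu=C\langle\bar f,\rho\rangle_l$.

*Step 1: a library of bid prices.* We construct sets $\mathcal N_l\subset\mathcal F_l$ such that every member of $\mathcal F_l$ is within distance $3(L+1-l)\gamma$ of $\mathcal N_l$. Start with $\mathcal N_{L+1}=\{0\}$.

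For each group, the function $\theta\mapsto\langle\bar\varphi^{g,\theta},1\rangle_l$ is continuous and piecewise linear, and it decreases from at most $1$ to $0$. Select one $\theta$ for each multiple of $(\gamma/G)^2$ in its range. The functions $\bar\varphi^{g,\theta}$ are ordered and lie in $[0,1]$, so the squared distance between two of them is at most the difference of their means. Every $\varphi_l^\alpha$ is thus within distance $\gamma$ of one whose $\alpha$ lies in the product of the selected sets.

Form the functions $\max(\varphi_l^\alpha,P_{l+1}f)$ with $\alpha$ in this product and $f\in\mathcal N_{l+1}$. Since $\pi_{l+1}=\pi_lP_{l+1}$, Jensen's inequality shows that $P_{l+1}$ does not increase distances. Every member of $\mathcal F_l$ is therefore within $\gamma+3(L-l)\gamma$ of a convex combination of these functions.

By random sampling, each such combination is within $\gamma$ of an average of $\gamma^{-2}$ of them. List all these averages, and greedily extract a maximal $\gamma$-separated subset $\mathcal N_l$. It has the required accuracy.

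To bound its size we use Sudakov's inequality [12, Theorem 3.18]. It states that a $\gamma$-separated set $E\subset\mathbb R^n$ satisfies $\gamma\sqrt{\log|E|}=O(\mathbb E\sup_{y\in E}\Gamma\cdot y)$, where $\Gamma$ is a standard Gaussian vector. Apply it to the vectors $(\sqrt{w_u\pi_l(\xi)/C}\,\bar f(\xi))_\xi$ with $f\in\mathcal N_l$. Conditioning on the absolute values of the coordinates of $\Gamma$ and using Proposition 3b) bounds the expectation by $2GL$. Hence
$$\log|\mathcal N_l|=O\big((GL/\gamma)^2\big).$$

*Step 2: a library of profiles.* Say that profiles $\mu,\nu\le\pi_l$ *match* if $|f\cdot(\mu-\nu)|\le C\gamma$ for all $f\in\mathcal N_l$. By Step 1 and the Cauchy-Schwarz inequality, matching implies

$$\sup_{f\in\mathcal F_l}|f\cdot(\mu-\nu)|\le\chi:=4CL\gamma=4\varepsilon/L^2. \tag{11}$$

Let $\mathcal H_l$ consist of the profiles $\rho\pi_l$ in which $\rho$ is obtained from $0$ in at most $\gamma^{-2}$ steps. Each step adds $\pm\gamma\bar f$ for some $f\in\mathcal N_l$ and then truncates to $[0,1]$.

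Every profile $\rho^*\pi_l\le\pi_l$ matches a member of $\mathcal H_l$. Indeed, if $|\langle\bar f,\rho-\rho^*\rangle_l|>\gamma$, a step with the appropriate sign lowers $\|\rho-\rho^*\|_l^2$ by more than $\gamma^2$. This quantity starts at no more than $1$. Moreover,
$$|\mathcal H_l|\le(2|\mathcal N_l|+1)^{1/\gamma^2}=2^{\mathrm{poly}(K/\varepsilon)}.$$

*Step 3: the dynamic program.* Put $\hat Q_{L+1}=0$. For $\mu\le\pi_l$, let $\hat W_l(\sigma,\mu)$ be the maximum of
$$v_l\cdot x+\hat Q_{l+1}(\sigma,\nu)$$
over $\nu\in\mathcal H_{l+1}$ and feasible $x$ such that $(\mu-\bar x)P_{l+1}$ matches $\nu$. For each $\nu$ this is a linear program, which we solve with a fixed deterministic algorithm that returns a vertex. Tabulate $\hat Q_l(\sigma,\nu)=\mathcal T_l[\hat W_l(\cdot,\nu)](\sigma)$ for $\nu\in\mathcal H_l$.

Every feasible $x$ has a matching $\nu$, and $\mathcal T_l$ does not increase supremum distances. By (11), Proposition 3a) and backward induction, $|\hat W_l-W_l|$ and $|\hat Q_l-Q_l|$ are at most $(L+1-l)\chi$. Output $\hat Q=\hat Q_1(\sigma_0,\nu_1)$, where $\nu_1$ matches $\pi_1$.

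The strategy keeps the exact profile $\mu_l$ together with a matching $\nu_l\in\mathcal H_l$. During stage $l$ it uses the core policy that attains $\mathcal T_l[\hat W_l(\cdot,\nu_l)]$. At the review it chooses a pair $(x_l,\nu_{l+1})$ that attains $\hat W_l(\sigma,\mu_l)$. Each of these $2L$ choices maximizes a function within $2L\chi$ of the exact one. The total loss is at most $8L^2\chi=32\varepsilon$.

The linear programs depend on $\sigma$ only through the counters. The sequence $(x_1,\dots,x_L)$ is therefore determined by the counters at the reviews and by $\nu_2,\dots,\nu_{L+1}$. This gives the bound $\Pi$, which does not involve $\delta$.

There are at most $(2B+2)^{C/\delta}(1+3/(\eta L))^G$ core states, and at most $mN(B+1)$ points. The bound on the running time follows. Bit lengths stay within the same bound, since profiles enter the linear programs only through their right-hand sides. ∎

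### Proof of Proposition 6

The core evolves exactly as in the fluid program, because its decisions ignore the queues. By Proposition 5, the expected core reward plus $\mathbb E\sum_lv_l\cdot x_l$ is at least $Q^*-O(\varepsilon)$. It remains to compare the second term with the actual pool reward. We may assume that some group is active.

*Releases.* Draw all private release coins in advance. Consider one of the at most $\Pi$ sequences $(x_l)$, and suppose that it is applied regardless of the core. By induction on $l$, unit $u$ reaches review $l$ unreleased and with signal $s$ with probability $\mu_l(u,s)$. The total released value thus has mean $\sum_lv_l\cdot x_l$. The size released to group $g$ at review $l$ has mean $\sum_{\xi,\,o:g(o)=g}x_l(\xi,o)/a_o$.

Divide the sizes by $N_g$. By (4), each of these at most $1+GL$ statistics is a sum of terms in $[0,(G/\varepsilon)w_u]$. Let $Y$ be the centered contribution of one batch to one statistic. Lemma A1 with $d=L$ gives, for all real $\theta$,
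$$\mathbb Ee^{\theta Y}\le c_0^{2L}\exp\big(\theta^2(G/\varepsilon)^2C\delta/2\big).$$
Let $\Delta$ be the largest absolute deviation from the mean, over all sequences and statistics. The exponential maximal inequality, summed over batches, yields

$$\mathbb E\Delta\le 8B\,\frac G\varepsilon\sqrt{2C\delta\,\log\big(2\Pi(1+GL)c_0^{2L}\big)}=\mathrm{poly}(K/\varepsilon)\sqrt\delta. \tag{12}$$

This bound covers the sequence that is actually used, even though that sequence is correlated with the demand for the pool. If every queued unit were eventually sold, the expected pool reward would equal the expected released value, which is at least $\mathbb E\sum_lv_l\cdot x_l-\mathbb E\Delta$. Failing to sell a queued unit $u$ loses at most $w_u$. The additional loss is therefore at most $C$ times the probability that some queue is not cleared.

*Queues.* When a unit joins a queue, draw the geometric number of offers that it will need. Let $X_{gl}$ be the sum of these numbers for group $g$ and review $l$. Define $T_{gl}$ and $Z_{gl}$ as in the proof of Proposition 4. Call a pass *wasted* if the first unit in the queue belongs to the customer's own product. Consider the following four events.

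1. $\Delta\le L^{-2}$. This fails with probability at most $L^2\,\mathbb E\Delta$.
2. Each $X_{gl}$ exceeds the corresponding released size by at most $N_g/L^2$. On the first event that size is at most $N_g$, so the conditional variance of $X_{gl}$ is at most $\eta N_g^2$. The additional failure probability is at most $GL^5\eta$.
3. $Z_{gl}\le T_{gl}+N_g/L^2$ for all $g$ and $l$. This fails with probability at most $GL^5\eta$.
4. Each group has at most $N_g/L$ wasted passes. Only tail groups have any, and by (3) their expected number is at most $N_g/R$. This fails with probability at most $KL/R$.

When all four events hold,
$$X_{gl}\le\min(T_{gl},\,3N_g/L)+4N_g/L^2 .$$
Take the last review just before which the queue of $g$ was empty. Every later pass was either wasted or resulted in an offer. The number of offers still needed after review $L$ is therefore at most
$$3N_g/L+4N_g/L+N_g/L=\varepsilon N_g/4 .$$

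The queue is then served for $h\ge\varepsilon N/2$ epochs. While it is nonempty, each of these epochs produces an offer with conditional probability at least $N_g/N$. For a tail group this holds because $N_g$ excludes the most frequent class of the segment. Comparison with a binomial variable and Chebyshev's inequality show that the chance of obtaining too few offers is at most $16/(\varepsilon^2N_g)\le16\eta/\varepsilon^2$.

Adding these bounds, all queues are cleared except with probability $L^2\,\mathbb E\Delta+O(\varepsilon/C)$. The result follows from (12). ∎

### Proof of Proposition 1

Choose $\delta=1/\mathrm{poly}(K/\varepsilon)$ so that $\delta\le\varepsilon\eta/G$ and the terms containing $\sqrt\delta$ in Propositions 4 and 6 are at most $\varepsilon$. Return to the original monetary units, and write $\hat Q_A$ for the number computed with the guess $A$. By Propositions 4-6, there is an absolute constant $c_1$ with two properties.

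- For every $A$, the policy has expected reward at least $\hat Q_A-c_1\varepsilon A$.
- If $A\ge\bar V$, then $\hat Q_A\ge U^*-c_1\varepsilon A$.

Let $y=\sum_i\lambda_iy_i$, where $y_i\ge0$ is the largest yield available for class $i$. By Lemma 1c) and the definitions,
$$\max(V^0,y)\le\bar V\le V^0+Ny .$$
If $V^0+y=0$, then $V^*=0$ and making no offers is optimal. Otherwise try $A=2^{k-1}(V^0+y)$ for $k=0,\dots,\lceil\log_2 2N\rceil$. One of these guesses lies in $[\bar V,2\bar V]$.

Keep the guess that maximizes $\hat Q_A-c_1\varepsilon A$, and set
$$\hat V=(1-12\varepsilon)V^0+\hat Q_A-c_1\varepsilon A .$$
By Lemma 1b), the corresponding policy has expected profit at least $\hat V$. By the choice of $A$ and Lemma 1a),
$$\hat V\ge(1-12\varepsilon-4c_1\varepsilon)\bar V\ge(1-O(\varepsilon))V^* .$$

Rescaling $\varepsilon$ and applying Proposition 5 proves part a). Part b) follows from the construction. The core has at most $C/\delta$ units and there are $L$ reviews. The common information consists of the counters at the reviews and the indices of $\nu_2,\dots,\nu_{L+1}$. ∎

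### Proof of Proposition 7

a) We reduce from the following problem. There are offline nodes $v$ and rounds $t=1,\dots,T$. In round $t$ a request appears independently with probability $q_t$, and it may be matched to a free node $v$ for a reward $w_{vt}$. Papadimitriou et al. [15] prove that the optimal online value $\mathrm{OPT}$ is PSPACE-hard to approximate within some absolute constant factor. In their instances, once the rewards are scaled into $[0,1]$, both $\mathrm{OPT}$ and the $q_t$ are at least inverse polynomials. It suffices to recover $\mathrm{OPT}$ within a prescribed inverse-polynomial additive error.

*Step 1: an intermediate problem.* There are $N=2T$ epochs and a set of items. In epoch $n$ one may try one remaining item $e$. This earns $y_e(n)\in[0,1]$ and removes the item with probability $a_e$. We use three kinds of items, and all rewards not specified below are zero.

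- Each node $v$ is an item with $a_v=1$ and $y_v(2t)=w_{vt}$.
- Each round $t$ has a *helper*, with removal probability $q_t$ and reward $1$ in epochs $2t-1$ and $2t$.
- There are $N$ *fillers*, with removal probability $1$.

The optimal value is monotone in the set of remaining items, so trials with zero reward are of no use. If the helper is still present in epoch $2t$, trying it is optimal, because it earns at least as much as any node and uses no node. Trying it in epoch $2t-1$ is also optimal, because this earns $1$ and its removal costs at most $1$.

Epoch $2t$ is therefore free for a match with probability $q_t$, independently across rounds. The optimal value is
$$Y=\sum_t(2-q_t)+\mathrm{OPT}.$$

*Step 2: the cross-selling instance.* Let $\Gamma$ be large and $\lambda\le1/(2mN)$ be small. Each item $e$ becomes a product with
$$I_e=1,\qquad\lambda_e=\lambda,\qquad p_e=b_e=\theta_e/\lambda,\qquad\text{where }\theta_e=(\Gamma+2N)/a_e .$$
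One more product, indexed by $0$, has $I_0=N$, $p_0=b_0=1$ and $\lambda_0=1-m\lambda$. It is never accepted as an add-on.

All classes form one segment. For $n=1,\dots,N$, product $e$ has the following add-on price and acceptance probability:

$$r_{e,n}=\theta_e\Big(N-\frac{n^2-y_e(n)}{\Gamma+2n}\Big),\qquad a_{e,n}=a_e\,\frac{\Gamma+2n}{\Gamma+2N}. \tag{13}$$

The probabilities increase in $n$. The prices decrease in $n$, because $(n^2+2n)/(\Gamma+2n+2)>n^2/(\Gamma+2n)$. Thus (13) describes a reservation-price distribution. Also $0<r_{e,n}\le\theta_eN\le p_e$, so no package costs more than its two components.

*Step 3: its value.* Apply (9) with the full horizon $N$. The ER value is the explicitly computable profit without cross-selling plus the optimal expected reward from selling units. Since $r_{e,n}\le b_e$, emergency units can be ignored.

If product $e$ has not been requested by epoch $k$, its unit has expected cost $b_e(1-(1-\lambda)^{N-k})$. This differs from $\theta_e(N-k)$ by at most $\theta_e\lambda N^2$.

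Consider first the idealized problem in which this cost is exactly $\theta_e(N-k)$ and a class $0$ customer arrives in every epoch. Offering $e$ at price $r_{e,n}$ in epoch $k$ then has expected reward

$$a_{e,n}\big(r_{e,n}-\theta_e(N-k)\big)=\Gamma k+k^2+\big[\,y_e(n)-(k-n)^2\,\big]. \tag{14}$$

If $n\ne k$, the bracket is nonpositive. An unused filler offered with $n=k$ always earns $\Gamma k+k^2$. The idealized value is therefore $\sum_k(\Gamma k+k^2)+Y'$, where $Y'$ is the value of the intermediate problem with removal probabilities $a_{e,k}$. Since $|a_{e,k}-a_e|\le2N/\Gamma$, a coupling gives $|Y'-Y|\le2N^3/\Gamma$.

In the actual instance, each reward in (14) changes by at most $(\Gamma+2N)\lambda N^2$. Some epoch lacks a class $0$ customer with probability at most $Nm\lambda$. From the first such epoch on, the optimal remaining reward in either problem lies between $0$ and $(\Gamma+2N)N^2$. The actual and idealized rewards thus differ by at most $(m+1)(\Gamma+2N)\lambda N^3$.

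The lower bound in this comparison is attained by a policy that offers only in-stock units, and only to class $0$. That policy is also feasible in the LS model. Because $b=p$, every LS policy earns the same profit when it is run in the ER model. The same two-sided bound therefore holds for the LS model.

Take $\Gamma$ polynomially large and then $\lambda$ polynomially small. In both models, $V^*$ is polynomially bounded and equals a computable number plus $\mathrm{OPT}$, up to the prescribed error. An approximation of $V^*$ with a sufficiently small inverse-polynomial relative error therefore recovers $\mathrm{OPT}$.

b) By part a), 3-SAT reduces in polynomial time to instances with $K=1$ in which $S$ and $1/\varepsilon$ are polynomial. An algorithm of the first kind would solve 3-SAT in subexponential time.

For the second claim, Teng and Yang [21, Theorem 3.1] prove that, for some $\varepsilon_0>0$, it is NP-hard to approximate the optimal online value of i.i.d. matching within a factor $1\pm\varepsilon_0$. Their instances have polynomially many types and arrivals. The embedding that follows Corollary 1 preserves this value in both the ER and the LS models, and the same argument applies. ∎
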